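\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\tp}[1]{\langle #1\rangle}
\newcommand{\PQ}{\mathcal P_Q}
\newcommand{\St}{\mathcal S}
\newcommand{\Nt}{\mathcal N}
\newcommand{\eoe}{\hfill$\triangleleft$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{A short correctness proof for hypothetical query answering\\ over data streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hypothetical answer to a continuous query states that a fact will hold if certain data arrive later.
Cruz-Filipe, Gaspar and Nunes compute such answers online, and argue that their algorithm is sound and complete by reordering SLD-derivations.

We replace this argument by one invariant, valid for every negation-free Temporal Datalog query: the algorithm stores the ground unfoldings of the query that the stream has begun to confirm, each split at the current time.
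This proves their completeness theorem as stated.
Their soundness theorem is false as stated; we prove a corrected form, and determine exactly which stored triples are supported answers.
A similar invariant proves a repaired version of their ground algorithm for $T$-stratified negation correct, assuming finitely many objects and a finite unfolding with aligned timestamps.
\end{abstract}

\section{Introduction}

A query over a data stream often cannot be answered yet, because the answer depends on data still to come.
The data seen so far may nevertheless show that an answer is on its way, and a user who learns this early can act on it.
Cruz-Filipe, Gaspar and Nunes~\cite{CGN} capture this idea with \emph{supported answers}: conclusions accompanied by the past facts that support them and the future facts that they still need.

Their main result is that a two-stage algorithm computes these answers soundly and completely \cite[Theorems~3 and~4]{CGN}.
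The first stage unfolds the query offline, and the second matches the result against the stream.
Their proof introduces SLD-refutations with future premises, relates these to the declarative semantics, rearranges each refutation in order of time, and identifies the pieces with steps of the algorithm.
It rests on soundness and completeness of SLD-resolution and, twice, on independence of the computation rule.

\paragraph{Contribution}
We give a proof in which no SLD-derivation involves the stream, so that there is nothing to rearrange.
Lemma~\ref{lem:unfold} says that a fact follows from some data exactly when the data contain one of its ground unfoldings.
Lemma~\ref{lem:inv} says that the online stage splits these unfoldings into a past and a future part.
Theorem~\ref{thm:main} follows by taking minimal elements.
We use only proof trees and most general unifiers, and we do not need the assumption of~\cite{CGN} that the query is connected.

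Completeness is obtained as stated in~\cite{CGN}.
Soundness cannot be, since the stored evidence may be redundant (Example~\ref{ex:false}).
We prove that every stored triple is a correct implication, and that a test on the stored data selects precisely the supported answers.

We also give a short proof for the ground algorithm with negation \cite[Theorem~7 and the completeness results after it]{CGN}, under the stratification, finiteness and alignment assumptions of Section~\ref{sec:neg}.
There, one step of the algorithm and one clause of the statement need correcting.
Termination of the offline stage is a separate question, which we do not study.

\paragraph{Structure}
Sections~\ref{sec:back} and~\ref{sec:hyp} recall the language and the notions of answer.
Section~\ref{sec:inc} presents the algorithm and the proof, and Section~\ref{sec:neg} treats negation.
Section~\ref{sec:rw} discusses earlier work, and Section~\ref{sec:concl} concludes.

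\section{Background}
\label{sec:back}

\paragraph{Syntax}
In Temporal Datalog~\cite{Ronca}, the last argument of an atom is a \emph{time term}: a natural number, or $T+k$ with $T$ a time variable and $k$ an integer.
The other arguments are object constants or object variables.
A \emph{grounding} assigns a constant of the right sort to every variable.
A \emph{fact} is a ground atom, and the value of its time term is its \emph{timestamp}.

A \emph{program} $\Pi$ is a finite set of rules $C\to c$, with $c$ an atom and $C$ a finite list of atoms.
Predicates heading a rule with non-empty body are \emph{IDB}, and the others are \emph{EDB}.
A \emph{query} is a pair $Q=\tp{P,\Pi}$, where $P$ is an atom.
Timestamps are natural numbers, so we can shift the time variables in each rule and in $P$ to make all offsets $k$ non-negative, without changing the ground instances.
Time terms are then ordinary terms over zero and successor.
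In particular, two atoms unified by a grounding $\rho$ have a most general unifier (mgu) $\mu$, and $\rho=\mu\rho'$ for some grounding $\rho'$~\cite{Lloyd}.

A \emph{stream} $D$ is a set of EDB facts, finitely many for each timestamp.
We write $D|_\tau$ for those with timestamp $\tau$, and $D_\tau$ for those with timestamp at most $\tau$.
For other sets $B$ of facts, we write $B_{\le\tau}$, $B_{=\tau}$ and $B_{>\tau}$ for the analogous subsets, and call $B$ \emph{later than $\tau$} if $B=B_{>\tau}$.

\paragraph{Semantics}
A \emph{proof tree} of a fact $b$ from a set of facts $F$ is a finite tree with root $b$ in which each node either is a leaf in $F$, or is the head of a ground instance of a rule whose body lists the node's children.
By the least-model theorem for definite programs~\cite{Lloyd}, $\Pi\cup F\models b$ iff such a tree exists.

\begin{example}
\label{ex:run}
A site in a harbour town floods if a high tide reaches it while the ground is wet.
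The quay floods at every high tide.
\begin{align*}
\m{Rain}(T)&\to\m{Wet}(T+1)\\
\m{Wet}(T),\ \m{Tide}(X,T)&\to\m{Flood}(X,T)\\
\m{Tide}(\m{quay},T)&\to\m{Flood}(\m{quay},T)
\end{align*}
Our running query has $P=\m{Flood}(X,T)$, and our stream begins with $D|_0=\{\m{Rain}(0)\}$.\eoe
\end{example}

\section{Hypothetical and supported answers}
\label{sec:hyp}

Fix a query $Q=\tp{P,\Pi}$, a stream $D$ and a time $\tau$.
The next definition is that of~\cite{CGN}, except that we record an answer substitution $\theta$ as the fact $a=P\theta$.

\begin{definition}
\label{def:ans}
Let $a$ be a ground instance of $P$.
The pair $\tp{a,H}$ is a \emph{hypothetical answer} at $\tau$ if $H$ is a minimal finite set of EDB facts later than $\tau$ with $\Pi\cup D_\tau\cup H\models a$.
The triple $\tp{a,E,H}$ is a \emph{supported answer} at $\tau$ if, in addition, $E$ is a minimal subset of $D_\tau$ with $\Pi\cup E\cup H\models a$, and $\Pi\cup H\not\models a$.
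We call $a$ the \emph{head}, $E$ the \emph{evidence} and $H$ the \emph{hypotheses}.
\end{definition}

Since $E$ is minimal, the last condition just says that $E\neq\emptyset$.
The two minimality conditions can be merged.
Call $\tp{a,E,H}$ a \emph{candidate} if $a$ is a ground instance of $P$, $E\subseteq D_\tau$, $H$ is a finite set of EDB facts later than $\tau$, and $\Pi\cup E\cup H\models a$.
Order triples with the same head lexicographically:
\[
\tp{a,E',H'}\prec\tp{a,E,H}\quad\text{iff}\quad H'\subsetneq H,\ \text{ or }\ H'=H\text{ and }E'\subsetneq E.
\]
Definition~\ref{def:ans} then says that \emph{the supported answers are the $\prec$-minimal candidates whose evidence is non-empty}.
Here minimality is among all candidates, including those with empty evidence.

\section{Incremental computation of supported answers}
\label{sec:inc}

\subsection{Pre-processing}

The offline stage builds a tree of pairs $\tp{A,G}$, with $A$ an atom and $G$ a list of atoms, starting from the root $\tp{P,P}$.
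\emph{Expanding} a node at an atom $g$ of $G$ creates a child for each rule $C\to c$, renamed apart, whose head unifies with $g$.
The child is obtained by replacing $g$ with $C$ and applying an mgu of $g$ and $c$ to the whole pair.

If $G$ contains IDB atoms, the node is expanded at one of them, chosen arbitrarily.
Otherwise it is an \emph{entry}, and it is expanded at all its atoms; this matters only if $\Pi$ contains EDB facts.

\begin{definition}
$\PQ$ is the set of entries, with their lists read as sets.
A \emph{witness} is a ground instance $\tp{a,B}$ of an entry.
\end{definition}

The set $\PQ$ is finite when $\Pi$ is nonrecursive.
Finiteness is needed to run the algorithm, but plays no role in the proofs in this section.

\begin{lemma}
\label{lem:unfold}
Let $a$ be a ground instance of $P$ and $F$ a set of EDB facts.
Then $\Pi\cup F\models a$ iff some witness $\tp{a,B}$ has $B\subseteq F$.
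\end{lemma}
\begin{proof}
At every node $\tp{A,G}$, the rule $G\to A$ follows from $\Pi$: this holds at the root and is preserved by expansion.
This gives the ``if'' direction.

Conversely, let the \emph{cost} of a fact be the least number of rule applications in a proof tree for it from $F$.
Starting at the root, we walk down the tree, maintaining a node $\tp{A,G}$ and a grounding $\rho$ such that $A\rho=a$ and the list $G\rho$ has finite total cost.
If $G\rho\subseteq F$, the node is an entry and we are done.
Otherwise the node is expanded at some $g$ with $g\rho\notin F$.
A cheapest proof tree for $g\rho$ has at its root an instance of a rule $C\to c$.
As the rule is renamed apart, we can redefine $\rho$ on its variables so that this instance is $C\rho\to c\rho$.
Then $g\rho=c\rho$, so the rule gives a child, with mgu $\mu$ say, and $\rho=\mu\rho'$.
Move to this child with the grounding $\rho'$.
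The effect on $G\rho$ is to replace $g\rho$ by $C\rho$, which lowers the total cost.
Hence the walk ends.
\end{proof}

The lemma survives two kinds of pruning, which are how we read the minimality condition and the loop check of~\cite{CGN}.
An entry $\tp{A,B}$ may be dropped if an entry $\tp{A,B'}$ with $B'\subseteq B$ is kept, since the same grounding works for the latter.
A branch may be abandoned when an atom is identical to one of its ancestors, since along our walk every atom is cheaper than its ancestors.
Everything below holds with or without pruning.

\subsection{The online step}

The online stage stores triples $\tp{A,E,H}$ in which $E$ is ground, while $A$ and $H$ may contain variables.
We regard an entry $\tp{A,B}$ as the triple $\tp{A,\emptyset,B}$.

\begin{definition}
\label{def:online}
A \emph{$\tau$-successor} of $\tp{A,E,H}$ is a triple $\tp{A\sigma,\ E\cup M\sigma,\ (H\setminus M)\sigma}$, where
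\begin{itemize}
\item $M\subseteq H$, the substitution $\sigma$ binds just the variables of $M$, and $M\sigma\subseteq D|_\tau$;
\item every time term in $(H\setminus M)\sigma$ contains a variable or is greater than $\tau$.
\end{itemize}
Put $\St_{-1}=\emptyset$, and let $\St_\tau$ consist of those $\tau$-successors of members of $\St_{\tau-1}\cup\PQ$ that have non-empty evidence.
\end{definition}

This is the algorithm of~\cite[Section~5.3]{CGN}, extended to arbitrary entries.
To see this, call an entry \emph{aligned} if its time terms are all constants or all contain the same variable.
The update in~\cite{CGN} presupposes alignment, as it speaks of the earliest atoms of an entry and takes all stored timestamps to be constants.
For aligned entries, the first match makes every time term constant, so $M$ is forced: it consists of the earliest atoms for a member of $\PQ$, and of the atoms with timestamp $\tau$ for a member of $\St_{\tau-1}$.
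These are the two clauses of their update.
Their other description, by maximally general substitutions, gives the same triples, because a maximally general way of sending this $M$ into $D|_\tau$ binds just the variables of $M$.

\begin{example}
\label{ex:state}
In Example~\ref{ex:run} the entries are
\[
\tp{\m{Flood}(X,T+1),\{\m{Rain}(T),\m{Tide}(X,T+1)\}}
\quad\text{and}\quad
\tp{\m{Flood}(\m{quay},T),\{\m{Tide}(\m{quay},T)\}},
\]
and $\St_0$ has the single member $\tp{\m{Flood}(X,1),\{\m{Rain}(0)\},\{\m{Tide}(X,1)\}}$.\eoe
\end{example}

\subsection{Correctness}

A \emph{$\tau$-instance} of a triple is a ground instance whose hypotheses are later than $\tau$.
We write $[S]_\tau$ for the set of $\tau$-instances of members of $S$.
(With aligned entries, $[\St_\tau]_\tau$ contains all ground instances of members of $\St_\tau$.)
A \emph{$\tau$-cut} is a triple
\[
\tp{a,\ B_{\le\tau},\ B_{>\tau}},\qquad\text{where $\tp{a,B}$ is a witness and $B_{\le\tau}\subseteq D_\tau$.}
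\]

\begin{lemma}[Invariant]
\label{lem:inv}
For every $\tau\ge-1$, the $\tau$-cuts with empty evidence form the set $[\PQ]_\tau$, and those with non-empty evidence form the set $[\St_\tau]_\tau$.
\end{lemma}
\begin{proof}
The first claim holds by definition.
We prove the second by induction; for $\tau=-1$ both sets are empty.

Say that a ground triple $\tp{a,E,H}$ with $H_{=\tau}\subseteq D|_\tau$ \emph{advances} to $\tp{a,E\cup H_{=\tau},H_{>\tau}}$.
The $\tau$-cuts are exactly the results of advancing the $(\tau-1)$-cuts, and by induction the latter form the set $[\St_{\tau-1}\cup\PQ]_{\tau-1}$.
So it suffices to show, for any triple $s=\tp{A,E,H}$, that advancing its $(\tau-1)$-instances gives exactly the $\tau$-instances of its $\tau$-successors.

Suppose that a $(\tau-1)$-instance $s\rho$ advances to $t$.
Let $M$ be the set of $h\in H$ such that $h\rho$ has timestamp $\tau$, and let $\sigma$ be the restriction of $\rho$ to the variables of $M$.
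Then $M\sigma\subseteq D|_\tau$, $\sigma\rho=\rho$, and $(H\setminus M)\sigma\rho$ is later than $\tau$.
So $M$ and $\sigma$ define a $\tau$-successor, and $\rho$ instantiates it to $t$.

Conversely, let $t$ be the $\tau$-instance, under $\rho$, of the successor defined by some $M$ and $\sigma$.
Then $\sigma\rho$ sends $M$ into $D|_\tau$ and makes $H\setminus M$ later than $\tau$.
So $s\sigma\rho$ is a $(\tau-1)$-instance of $s$ that advances to $t$.
\end{proof}

\begin{theorem}
\label{thm:main}
For every negation-free query $Q$, stream $D$ and time $\tau$, the following hold.
\begin{enumerate}
\item[(a)] \emph{(Soundness)} Every $\tp{a,E,H}\in[\St_\tau]_\tau$ satisfies $\emptyset\ne E\subseteq D_\tau$ and $\Pi\cup E\cup H\models a$.
In particular, $\tp{a,H'}$ is a hypothetical answer at $\tau$ for some $H'\subseteq H$.
\item[(b)] \emph{(Completeness)} Every supported answer at $\tau$ belongs to $[\St_\tau]_\tau$.
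\item[(c)] \emph{(Exactness)} A triple $t\in[\St_\tau]_\tau$ is a supported answer at $\tau$ iff there is no $t'\prec t$ in $[\St_\tau\cup\PQ]_\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:unfold}, every $\tau$-cut is a candidate.
With Lemma~\ref{lem:inv}, this gives~(a); for $H'$, take a minimal subset of $H$ with $\Pi\cup D_\tau\cup H'\models a$.

If $\tp{a,E,H}$ is a candidate, Lemma~\ref{lem:unfold} gives a witness $\tp{a,B}$ with $B\subseteq E\cup H$.
Comparing timestamps, $B_{\le\tau}\subseteq E$ and $B_{>\tau}\subseteq H$.
So every candidate equals or lies above a $\tau$-cut, and therefore the candidates and the $\tau$-cuts have the same $\prec$-minimal elements.
The supported answers are thus the minimal $\tau$-cuts whose evidence is non-empty.
By Lemma~\ref{lem:inv}, this gives (b) and~(c).
\end{proof}

Part~(b) is Theorem~4 of~\cite{CGN}.
Their Theorem~3 asserts, beyond~(a), that $H'$ can be chosen so that $\tp{a,E,H'}$ is a supported answer.
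This fails even for a nonrecursive query that meets all their assumptions.

\begin{example}
\label{ex:false}
The triple in Example~\ref{ex:state} has the instance
$\tp{\m{Flood}(\m{quay},1),\{\m{Rain}(0)\},\{\m{Tide}(\m{quay},1)\}}$.
The only hypothetical answer at $0$ with this head has the hypothesis $\m{Tide}(\m{quay},1)$, which implies the head without any evidence.
Hence no supported answer at $0$ has this head.
The test in~(c) rejects the instance because of the second entry of $\PQ$, and it accepts every instance with $X\ne\m{quay}$.\eoe
\end{example}

If the output is filtered by~(c), the original soundness statement holds with $H'=H$, and completeness is retained.
For finite $\PQ$ the filter is effective: to test $\tp{a,E,H}$, try all ways of matching the head of a member of $\St_\tau\cup\PQ$ to $a$ and its hypotheses into $H$.
As for the update, a triple with $m$ hypotheses has at most $(n+1)^m$ successors, where $n$ is the size of $D|_\tau$.
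For a fixed finite $\PQ$, each update therefore takes time polynomial in the sizes of $\St_{\tau-1}$ and $D|_\tau$.

\section{Adding negation}
\label{sec:neg}

\subsection{Semantics and pre-processing}

Now allow negated atoms in rule bodies, and assume that $\Pi$ is \emph{$T$-stratified}~\cite{CGN}.
This means that each fact has a \emph{rank} in $\mathbb N$, determined by its predicate and timestamp, such that the head of a ground rule has rank at least that of each positive body atom and greater than that of each negated one.
Then $\Pi\cup D$ has a unique answer set $I$~\cite{GL}.
Put
\[
L=D\cup\{\neg b\mid b\text{ is a fact outside }I\}.
\]
If each negated predicate is read as a new EDB predicate, the definition of answer set says that a fact is in $I$ iff it has a proof tree from $L$.

Pre-processing uses this reading.
Whenever a predicate $p$ occurs negated in an entry, we also pre-process the query atom $p(X_1,\dots,X_n,T)$.
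Entries and witnesses now come from all these queries.
For each ground instance $a$ of a query atom, Lemma~\ref{lem:unfold} gives
\begin{equation}
\label{eq:star}
a\in I\quad\text{iff}\quad\text{some witness $\tp{a,B}$ has $B\subseteq L$.}
\end{equation}
We assume, as the algorithm of~\cite{CGN} requires, that there are finitely many object constants and finitely many entries, all aligned.
Each fact is then the head of finitely many witnesses.

\subsection{The iterative step}

A witness $\tp{a,B}$ \emph{starts} at the least timestamp among $a$ and the positive members of $B$.
By our assumptions, finitely many witnesses start at each time.

\begin{definition}
\label{def:neg}
Put $\Nt_{-1}=\emptyset$, and obtain $\Nt_\tau$ from $\Nt_{\tau-1}$ as follows.
\begin{enumerate}
\item Add $\tp{a,\emptyset,B}$ for each witness $\tp{a,B}$ that starts at $\tau$.
\item In each triple, move the positive hypotheses with timestamp $\tau$ to the evidence if they all lie in $D|_\tau$. Otherwise delete the triple.
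\item Apply the following rules, in any order, until nothing changes.
\begin{enumerate}
\item If some $\tp{b,E,\emptyset}$ is present, delete the triples with hypothesis $\neg b$.
\item If $b$ has timestamp at most $\tau$ and no triple has head $b$, move every hypothesis $\neg b$ to the evidence.
\end{enumerate}
\end{enumerate}
\end{definition}

Step~3 terminates, because each change lowers the total number of hypotheses.

\begin{theorem}[Soundness and completeness]
\label{thm:neg}
Let $\Pi$ be $T$-stratified, with finitely many object constants and finitely many entries, all aligned.
Let $a$ be a ground instance of a query atom.
\begin{enumerate}
\item[(a)] If $\tp{a,E,H}\in\Nt_\tau$, then $E\subseteq L$. If also $H\subseteq L$, then $a\in I$.
\item[(b)] If $a\in I$ has timestamp at most $\tau$, then some $\tp{a,E,H}\in\Nt_\tau$ has $H\subseteq L$.
\item[(c)] For all large enough $\tau$, no triple in $\Nt_\tau$ with head $a$ has any hypotheses.
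\end{enumerate}
Consequently, $a\in I$ iff $\tp{a,E,\emptyset}\in\Nt_\tau$ for some $E$ and $\tau$.
\end{theorem}
\begin{proof}
For every triple $\tp{a,E,H}$ in the run, $\tp{a,E\cup H}$ is the witness it came from.
We show, by induction over the operations performed, that
\begin{center}
\emph{only members of $L$ become evidence, and only triples with a hypothesis outside $L$ are deleted.}
\end{center}
In step~2 this holds because a fact with timestamp $\tau$ is in $L$ iff it is in $D|_\tau$.
In step~3(a), $E\subseteq L$ by induction, so $b\in I$ by~\eqref{eq:star}, and $\neg b\notin L$.
In step~3(b), all witnesses with head $b$ have started and have been deleted.
By induction none of them has its literals within $L$, so $b\notin I$ by~\eqref{eq:star}, and $\neg b\in L$.
Parts (a) and~(b) now follow from~\eqref{eq:star}, since a witness starts no later than the timestamp of its head.

We prove~(c) by induction on the rank of $a$.
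Finitely many facts $b$ occur negated in witnesses for $a$.
Each has lower rank than $a$, as it is reached from $a$ through a chain of ground rules that ends in a negation.
Let $\tau$ be large enough for~(c) to hold for all these $b$, and at least as large as every timestamp in the witnesses for $a$, heads included.
A triple in $\Nt_\tau$ with head $a$ has no positive hypothesis, since step~2 has examined each of them.
Nor can it have a hypothesis $\neg b$: if some triple has head $b$, then rule~3(a) would still apply, and otherwise rule~3(b) would.
\end{proof}

Since the run up to $\tau$ reads only $D_\tau$, parts (a) and~(b) hold for every continuation of $D_\tau$.
In particular, if $H$ is contained in a set $F$ of assumed future literals, then $a$ holds in every continuation that realizes $F$.
This is the form of soundness in \cite[Theorem~7(i)]{CGN}.
The next example explains our two departures from~\cite[Section~6.4]{CGN}.

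\begin{example}
Step~1 replaces their three rules for creating triples, which can lose answers.
Take the rule $\neg\m A(T),\m B(T+1)\to\m R(T+1)$ and $D=\{\m B(1)\}$.
Their rules create the triple for $\m R(1)$ at time $1$ without matching $\m B(1)$.
Later rounds match only later timestamps, so this hypothesis stays forever and $\m R(1)$ is never confirmed.

Part~(b) says that the hypotheses are true, whereas their Theorem~7(ii) says that they belong to $F$.
The latter fails for the rules $\m A(T),\m A(T+1)\to\m C(T)$ and $\m A(T),\neg\m C(T)\to\m R(T)$, with $D_0=\{\m A(0)\}$ and $F=\{\neg\m A(1)\}$.
Here $\m R(0)$ follows, but its only triple at time $0$ has the hypothesis $\neg\m C(0)$, which is not a future literal.\eoe
\end{example}

\section{Related work and discussion}
\label{sec:rw}

\paragraph{Hypothetical answers}
The notions of answer and the algorithms are due to Cruz-Filipe, Gaspar and Nunes~\cite{CGN}, who build on the framework of Ronca et al.~\cite{Ronca}.
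Our contribution is the proof by invariants, the exactness test, and the corrections.
The same authors later treated communication delays~\cite{CGN2,CGN3}; we cite those two papers from memory and have not compared their proofs in detail.
As we recall it, the update in~\cite{CGN2} also matches subsets of the hypotheses, so we claim no novelty for that feature of Definition~\ref{def:online}.

\paragraph{Unfolding and provenance}
Lemma~\ref{lem:unfold} is a case of the correctness of partial evaluation~\cite{LS}, and descent on the size of proof trees is the idea of St\"ark's completeness proof for SLD-resolution~\cite{Staerk}.
Witnesses come from why-provenance~\cite{BKT}, which Calautti et al.~\cite{CLPS} study for Datalog through proof trees and the conjunctive queries they induce.
The observation that a minimal support must equal any witness it contains is standard; see Thapa and Staab~\cite[Theorem~1]{TS}.
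Theorem~\ref{thm:main} applies it to a lexicographic order.
Advancing a ground triple is a simple case of formula progression~\cite{BK}.

\paragraph{Negation}
Rules 3(a) and~3(b) are, apart from the timestamp condition, the negative and positive reductions used to compute well-founded models~\cite{BDFZ}.
The argument in~\cite{CGN} uses a confluence lemma and a mutual induction over varying sets of future literals.
Fixing the whole stream, and with it the set $L$, makes both unnecessary for correctness.

\section{Conclusions and future work}
\label{sec:concl}

Without negation, the state of the online algorithm has a closed description: it represents the cuts of witnesses that have some evidence.
Soundness in its corrected form, completeness, and an exact test for supported answers all follow from this description.
With negation, the same witnesses and a one-line invariant suffice for the ground algorithm.
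We have not treated the non-ground variant with negation in~\cite{CGN}, and it would be useful to have an analogue of Lemma~\ref{lem:inv} for it.

\end{document}
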